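# Instrumental Variables Estimation after a Search for the Strongest Subsample

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an instrument is relevant in only part of a time series, one can search for the subsample in which it is strongest and compute the instrumental variables (IV) estimate there. We ask whether the result can be less accurate than every one of the subsamples searched. Our main setting has one endogenous regressor, a constant effect, and i.i.d. Gaussian reduced-form errors with known covariance. First, if candidates are ranked by the joint Wald statistic of the first stage and the reduced form, the answer is no. The estimation error, measured as an angle, is stochastically no larger than that of the weakest candidate fixed in advance. This holds at every sample size and instrument strength, for any compact family of candidate instruments. Second, we construct a measure of the identification strength that survives the search. Whenever its population value diverges, it gives an asymptotically valid confidence set without sample splitting or consistent selection. Third, if subsamples are ranked by the first-stage $F$ statistic, the answer is yes: with enough regimes the estimator is inconsistent although every candidate is consistent. Finally, the large-sample results for the joint search over subsamples extend to dependent, non-Gaussian data with one instrument, under a stable long-run covariance and a rate condition.

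**JEL Classification:** C12, C26, C32.

## 1 Introduction

An instrument that moves a policy variable in one decade may do nothing in the next. Casini, McCloskey, Rolla and Pala (2025, henceforth CMRP) report evidence that this is common in published work. They propose to search over unions of time intervals for the most strongly identified subsample and to estimate the causal effect there. Their asymptotic framework keeps the number of regimes bounded. Even with five regimes, however, the number of candidates is enormous, and the data that pick the winner also produce the estimate.

This search has an unusual feature. Every candidate is a valid instrument, and every candidate must cover most of the sample, so it overlaps with the dates on which the instrument works. Suppose the instrument has constant magnitude and is relevant on 80% of the dates, and each candidate covers 80% of the dates. Then every candidate has uncentered correlation at least $3/4$ with the ideal instrument, and a blind choice would do tolerably well. *Can looking at the data produce a worse estimator than the worst blind choice?*

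The answer depends on what is maximized. We obtain four results, the first three in the Gaussian IV model with a constant effect and known covariance.

The first and main result concerns the *joint search*, which maximizes the Wald statistic for the first stage and the reduced form together. This rule selects on the outcome, which might seem to invite data snooping. Let $\widehat\beta$ be the ordinary IV estimator that uses the winning instrument, and let $R$ be the correlation of that instrument with the true first stage $\Pi$. We show that, for all $r\in[0,1]$ and $z>0$,

$$
\mathbb P\left(\frac{r\,\|\Pi\|\,|\widehat\beta-\beta|}{\sigma(\widehat\beta)}>z,\ R\ge r\right)\le \mathbb P\big(|\mathcal N(0,1)|>z\big),\tag{1.1}
$$

where $\sigma^2(b)$ is the variance of $Y_t-bD_t$. The inequality has no remainder and no term for the number of candidates. The true first stage need not be a candidate. A sharper form says that the joint search is never worse than its worst candidate.

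The second result makes (1.1) usable. The maximized statistic overstates the strength of the selected instrument, but the decline of the profile criterion away from its peak does not, up to a bounded error. This gives a correction to the Anderson–Rubin critical value that is asymptotically valid after any joint search for which the decline diverges.

The third result shows that the *first-stage search* behaves differently. Let $m$ be the number of regimes and let $\mu^2$ be proportional to the concentration parameter. With regimes of comparable length, the first-stage search loses the rate $1/\mu$ when $m/\mu\to\infty$, and it is inconsistent when $m$ is of order $\mu^2$ or larger. The joint search is as efficient as knowing the subsample when that subsample is a candidate and $m=o(\mu^2)$. Under an overlap condition it keeps the rate $1/\mu$ for every $m$, even if dates are picked one at a time.

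The fourth result carries the large-sample conclusions for the joint search over subsamples to serially dependent data with an estimated long-run covariance, under a rate condition.

Selection on first-stage strength is known to distort IV inference. Abadie, Gu and Shen (2024) show this for groups of observations, and Navjeevan (2023) documents it for the lasso. Existing remedies split the sample [Abadie et al. (2024); Chen, Chen and Lewis (2020)], randomize the selection [Ma, Wang and Wu (2023)], or assume enough sparsity to estimate the first stage consistently [Belloni, Chen, Chernozhukov and Hansen (2012)]. Our results need none of these devices, although we assume more about the errors than several of these papers do.

Identification-robust tests with data-dependent instruments are also available [Magnusson and Mavroeidis (2014); Navjeevan (2023); CMRP]. They form the instrument anew at each hypothesized value of $\beta$ and do not describe the distribution of a point estimate. For a fixed instrument set, the finite-sample risk of IV estimators has been studied by Anderson, Stein and Zaman (1985), Chamberlain (2007) and Andrews and Mikusheva (2026).

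The joint rule itself is not new. It is limited information maximum likelihood (LIML) with a restricted first stage, and CMRP describe a related criterion that uses both equations, which they motivate by efficiency. The closest antecedent of our results is the many-instrument theory of LIML [Bekker (1994); Chao and Swanson (2005)]. That theory is asymptotic and treats a search over a linear space. To our knowledge, no bound like (1.1) was known for a general search.

Section 2 sets out the model, and Section 3 gives the finite-sample theorem. Section 4 develops inference. Section 5 compares the two searches over subsamples and treats dependent data. Section 6 concludes. All proofs are in the appendix.

## 2 Statistical Framework

Let $Y$ and $D$ be $T\times1$ vectors of outcomes and policies, and let $X$ be a matrix of exogenous regressors. The model is $Y=D\beta+X\gamma_1+u$ and $D=\Pi+X\gamma_2+e$, normalized so that $X'\Pi=0$. Its reduced form is

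$$
y=\Pi a_\beta'+X\eta+v,\qquad y=[Y:D],\quad v=[u+\beta e:e],\quad a_b=(b,1)'.\tag{2.1}
$$

**Assumption 2.1.** (Gaussian reduced form) *$\Pi$ and $X$ are nonrandom. The rows of $v$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is known and positive definite.*

**Assumption 2.2.** (Candidates) *$\mathcal C$ is a nonempty, nonrandom, compact set of unit vectors in $\mathbb R^T$ that are orthogonal to the columns of $X$.*

Assumption 2.1 is the canonical model in which CMRP derive their sufficiency results. Assumption 2.2 restricts neither the size nor the shape of $\mathcal C$.

**Example 2.1.** (Subsamples) Let $Z$ be a fixed instrument, and let $C_{\mathbf S}$ be the diagonal matrix that sets the rows outside $\mathbf S\subseteq\{1,\dots,T\}$ to zero. Let $M_X$ be the residual-maker matrix of $X$. A family $\mathcal S$ of subsamples gives the candidates $M_XC_{\mathbf S}Z/\|M_XC_{\mathbf S}Z\|$. With several instruments, each $\mathbf S$ contributes all unit vectors in the column space of $M_XC_{\mathbf S}Z$.

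**Example 2.2.** (Many instruments) Given $K$ instruments orthogonal to $X$, one may take all of their linear combinations of unit length, or only those that involve at most $k$ instruments.

For a candidate $s$, define the IV estimator, the first-stage statistic and the joint statistic by

$$
\widehat\beta(s)=\frac{s'Y}{s'D},\qquad F(s)=\frac{(s'D)^2}{\sigma_e^2},\qquad J(s)=s'y\Sigma^{-1}y's,
$$

where $\sigma_e^2=\mathrm{Var}(e_t)$.

**Definition 2.1.** The *first-stage search* reports $\widetilde\beta=\widehat\beta(\widetilde s)$, where $\widetilde s$ maximizes $F$ over $\mathcal C$. The *joint search* reports $\widehat\beta=\widehat\beta(\widehat s)$, where $\widehat s$ maximizes $J$ over $\mathcal C$.

In Example 2.1, maximizing $F$ is the same as minimizing the first-stage sum of squared residuals. Hence $\widetilde\beta$ is the estimator that CMRP denote by $\widehat\beta(\widehat{\mathbf S}_{T,OLS})$. The joint search maximizes the likelihood under the restriction that $\Pi$ is a multiple of a candidate. We do not assume that this restriction is true.

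Let $s_0=\Pi/\|\Pi\|$. If $\Pi=0$, let $s_0$ be any unit vector orthogonal to $X$. Since $s$ and $-s$ give the same statistics, we assume without loss of generality that $s's_0\ge0$ on $\mathcal C$. No procedure below uses this sign convention. Define

$$
r(s)=s's_0,\qquad R=r(\widehat s),\qquad \mu=\|\Pi\|\,(a_\beta'\Sigma^{-1}a_\beta)^{1/2}.
$$

We call $r(s)$ the *overlap* of $s$. The quantity $\mu^2$ is the concentration parameter $\|\Pi\|^2/\sigma_e^2$ divided by $1-\mathrm{Corr}(u_t,e_t)^2$.

Following Anderson (1976), we measure estimation error by an angle. Let $d(b,b')\in[0,\pi/2]$ be the angle between the lines spanned by $\Sigma^{-1/2}a_b$ and $\Sigma^{-1/2}a_{b'}$. We allow $b=\infty$, with $a_\infty=(1,0)'$. Write $\sigma^2(b)=(1,-b)\Sigma(1,-b)'$. Since $a_b'\Sigma^{-1}a_b=\sigma^2(b)/\det\Sigma$,

$$
\sin d(b,b')=\frac{|b-b'|\sqrt{\det\Sigma}}{\sigma(b)\sigma(b')},\qquad
\mu\sin d(b,\beta)=\frac{\|\Pi\|\,|b-\beta|}{\sigma(b)}.\tag{2.2}
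$$

Near $\beta$, the angle is therefore approximately proportional to the usual estimation error.

## 3 Finite-Sample Accuracy of the Joint Search

Let $\Phi$ be the standard normal distribution function. For $\nu\ge0$ and $\delta\in(0,\pi/2)$, put

$$
\Psi(\nu,\delta)=\frac2\pi\int_\delta^{\pi/2}\exp\left(-\frac{\nu^2\sin^2\delta}{2\sin^2\psi}\right)\mathrm d\psi .
$$

**Theorem 3.1.** *Let Assumptions 2.1–2.2 hold, and let $\delta\in(0,\pi/2)$.*

*(i) For a fixed candidate $s$, $\ \mathbb P\big(d(\widehat\beta(s),\beta)>\delta\big)=\Psi(\mu r(s),\delta)$.*

*(ii) For every $r\in[0,1]$,*

$$
\mathbb P\big(d(\widehat\beta,\beta)>\delta,\ R\ge r\big)\le\Psi(\mu r,\delta)\le2\big[1-\Phi(\mu r\sin\delta)\big].
$$

*(iii) $\mathbb P\big(d(\widehat\beta,\beta)>\delta\big)\ge\Psi(\mu,\delta)$.*

*In particular,*

$$
\mathbb P\big(d(\widehat\beta(s_0),\beta)>\delta\big)\ \le\ \mathbb P\big(d(\widehat\beta,\beta)>\delta\big)\ \le\ \max_{s\in\mathcal C}\ \mathbb P\big(d(\widehat\beta(s),\beta)>\delta\big).\tag{3.1}
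$$

Part (i) is a known formula for the phase of a noisy planar vector [cf. Pawula, Rice and Roberts (1982); Craig (1991)]. Part (iii) reflects the optimality of LIML among invariant estimators [cf. Anderson et al. (1985)].

The contribution is part (ii), which gives (1.1) through (2.2). A union bound would place a sum over candidates on the right of (3.1), whereas the theorem gives a maximum. The bound by $\Psi$ is attained when $\mathcal C$ has one element. Part (ii) remains useful when some candidates are useless, because it implies

$$
\mathbb P\big(d(\widehat\beta,\beta)>\delta\big)\le\Psi(\mu r,\delta)+\mathbb P(R<r).
$$

Thus the only cost of the joint search is that it may pick an instrument with low overlap. Reusing the data carries no further cost.

The proof has two steps. Split the data into a component along the estimated direction and a residual. Given the first component, the residuals for which a particular candidate wins form a symmetric convex set. An estimation error moves the mean of the residual off center, and by Anderson's (1955) inequality this makes winning less likely. The resulting comparison links models with different values of $\mu$. An Abel transform then turns it into a tail bound at a single $\mu$.

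## 4 Identification Strength and Inference after the Search

The strength $\mu R$ of the selected instrument is unknown, and $J(\widehat s)^{1/2}$ can overstate it badly. We assess it using the profile

$$
h(b)=\max_{s\in\mathcal C}\frac{|s'y\Sigma^{-1}a_b|}{(a_b'\Sigma^{-1}a_b)^{1/2}},\qquad b\in\mathbb R\cup\{\infty\}.
$$

In the Gaussian model, $h(b)^2$ is the maximum of the statistic $M_{2,T}$ that CMRP use to select a subsample when testing $\beta=b$. The profile peaks at $\widehat\beta$, where it equals $J(\widehat s)^{1/2}$. For $\omega\in(0,\pi/2]$, define

$$
\widehat\kappa_\omega=\frac{h(\widehat\beta)-\max_b\ \min_{b':\,d(b,b')\le\omega}h(b')}{1-\cos\omega}.
$$

The simplest choice is $\widehat\kappa_{\pi/2}=\max h-\min h$. With a single candidate, $\widehat\kappa_\omega=J(\widehat s)^{1/2}$ for every $\omega$.

To define the population counterpart, let $w\sim\mathcal N(0,I_T)$ and put

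$$
g(\nu)=\mathbb E\max_{s\in\mathcal C}\{\nu r(s)+s'w\},\qquad
\kappa_\omega=\frac{g(\mu)-g(\mu\cos\omega)}{1-\cos\omega},\qquad \kappa=g(\mu)-g(0).
$$

Here $g(0)$ is what the search finds in pure noise, and $\kappa$ is what the first stage adds. The function $g$ is convex, nondecreasing and 1-Lipschitz, so $0\le\kappa\le\kappa_\omega\le\mu$.

**Theorem 4.1.** *Let Assumptions 2.1–2.2 hold. For $\lambda>0$, put $\tau=2\lambda/(1-\cos\omega)$ and $\varepsilon(\lambda)=4(1+\sqrt{2\pi}\,\lambda)e^{-\lambda^2/2}$.*

*(i) With probability at least $1-\varepsilon(\lambda)$, both $|\widehat\kappa_\omega-\kappa_\omega|\le\tau$ and $\mu R\ge\kappa_\omega-\tau$.*

*(ii) For every $z>0$,*

$$
\mathbb P\big((\widehat\kappa_\omega-2\tau)_+\sin d(\widehat\beta,\beta)>z\big)\le2[1-\Phi(z)]+\varepsilon(\lambda).
$$

Part (ii) gives a finite-sample confidence set for every first stage, including $\Pi=0$. The margin $2\tau$ is large: it is about 17 when $\omega=\pi/2$ and $\varepsilon(\lambda)=0.005$. But it does not depend on $T$, $\mu$ or $\mathcal C$, so it becomes negligible as identification strengthens.

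Dropping the margin, and writing $z_\alpha=\Phi^{-1}(1-\alpha/2)$, gives

$$
CS=\big\{b:\widehat\kappa_\omega\sin d(\widehat\beta,b)\le z_\alpha\big\}
=\left\{b:\frac{[\widehat s\,'(Y-bD)]^2}{\sigma^2(b)}\le z_\alpha^2\,\frac{J(\widehat s)}{\widehat\kappa_\omega^2}\right\}.\tag{4.1}
$$

This is the Anderson–Rubin set for the selected instrument, with its critical value multiplied by $J(\widehat s)/\widehat\kappa_\omega^2$.

**Corollary 4.1.** *Consider any sequence of models that satisfy Assumptions 2.1–2.2.*

*(i) Suppose that $(1-\cos\omega)\kappa_\omega\to\infty$, which holds if $\omega$ is fixed and $\kappa\to\infty$. Then $\widehat\kappa_\omega/\kappa_\omega\overset{\mathbb P}{\to}1$, $\ d(\widehat\beta,\beta)=O_{\mathbb P}(1/\kappa_\omega)$, and $\liminf\mathbb P(\beta\in CS)\ge1-\alpha$.*

*(ii) Suppose that $\beta$, $\Sigma$ and $\omega$ are fixed, $s_0\in\mathcal C$, $\mu\to\infty$ and $g(0)=o(\mu)$. Then*

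$$
\|\Pi\|(\widehat\beta-\beta)/\sigma(\beta)\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad \mathbb P(\beta\in CS)\to1-\alpha .
$$

Part (i) does not require the selected instrument to converge to anything. The limit in part (ii) is that of the infeasible estimator $\widehat\beta(s_0)$.

**Example 4.1.** (Linear search) Let $\mathcal C$ consist of all directions in a space of dimension $K\ge2$ that contains $\Pi$. For $\nu\ge0$,

$$
g(\nu)=\mathbb E\big[(\nu+w_1)_+^2+\chi^2_{K-1}\big]^{1/2}=(\nu^2+K)^{1/2}+O(1).
$$

Hence $\kappa\to\infty$ exactly when $\mu^2/\sqrt K\to\infty$. This is the known threshold for consistency with many instruments [Chao and Swanson (2005); Mikusheva and Sun (2022)]. If in addition $\omega\to0$ slowly, then $\kappa_\omega\sim\mu^2/(\mu^2+K)^{1/2}$. The implied variance of $\widehat\beta$ is $\sigma^2(\beta)\|\Pi\|^{-2}(1+K/\mu^2)$, which is Bekker's formula with known $\Sigma$. The general bounds therefore recover both the threshold and the constant in the classical case.

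**Example 4.2.** (Best subsets) If the search is over all subsets of $k$ among $K$ instruments, Gaussian concentration gives $g(0)\le\sqrt k+\big[2\log\binom Kk\big]^{1/2}$. Suppose $\Pi$ is a combination of at most $k$ instruments. Then Corollary 4.1(ii) applies as soon as $k\log(eK/k)=o(\mu^2)$, with no condition on the correlations among the instruments.

The set $CS$ complements the tests of CMRP. With one instrument, their test of $\beta=b$ applies the Anderson–Rubin statistic to the candidate that attains $h(b)$. In the Gaussian model it has exact size at every strength, and it always accepts $\widehat\beta$.

That test can also accept distant values. At the value $b^*$ with $d(b^*,\beta)=\pi/2$, the selection is driven by noise alone. A candidate with zero overlap, if there is one, then wins with a positive probability that does not depend on $\mu$. When it wins, $b^*$ is accepted with probability $1-\alpha$. By contrast, $CS$ is a single arc around $\widehat\beta$ whose length is of order $1/\kappa_\omega$ under Corollary 4.1(i).

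## 5 Searching over Subsamples

### 5.1 Comparison of the Two Searches

We now return to Example 2.1, in a design that makes the overlaps explicit.

**Assumption 5.1.** (Partial first stage) *There are no covariates, $Z_t\in\{-1,1\}$, and $\Pi_t=\theta Z_t\mathbf 1\{t\in\mathbf S_0\}$ with $\theta>0$ and $|\mathbf S_0|=\pi_0T$. Every $\mathbf S\in\mathcal S$ has $|\mathbf S|\ge\pi_LT$. The quantities $\beta$, $\Sigma$, $\pi_0>0$ and $\pi_L>0$ are fixed, while $\theta$, $\mathbf S_0$ and $\mathcal S$ may depend on $T$.*

The overlap of $\mathbf S$ is then $|\mathbf S\cap\mathbf S_0|/(|\mathbf S||\mathbf S_0|)^{1/2}$. If $\pi_L+\pi_0>1$, it is at least

$$
r_*=\frac{\pi_L+\pi_0-1}{\sqrt{\pi_L\pi_0}},
$$

and (1.1) holds with $r=r_*$ and no restriction on $R$.

**Assumption 5.2.** (Overlap) *Either $\pi_L+\pi_0>1$, or $\mathcal S$ is closed under cyclic shifts of $\{1,\dots,T\}$.*

The second alternative covers the family of all subsets of size at least $\pi_LT$.

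**Theorem 5.1.** *Let Assumptions 2.1 and 5.1 hold, let $\omega$ be fixed, and let $\mu\to\infty$.*

*(i) Under Assumption 5.2, $\kappa\ge c\mu$, where $c=r_*$ in the first case and $c=\sqrt{\pi_L\pi_0}$ in the second. Hence $\widehat\beta-\beta=O_{\mathbb P}(1/\mu)$ and $\liminf\mathbb P(\beta\in CS)\ge1-\alpha$.*

*(ii) Suppose that $\mathbf S_0\in\mathcal S$, that every $\mathbf S\in\mathcal S$ is a union of at most $m$ intervals, and that $m=o(\mu^2)$. Then the conclusions of Corollary 4.1(ii) hold.*

*(iii) Suppose that $\mathbf S_0$ consists of $m$ intervals, each of length at least $L$ and each followed by at least $L$ dates outside $\mathbf S_0$. Here $L\ge\max\{2,c_0T/m\}$ for a fixed $c_0>0$. Suppose that $\mathcal S$ contains every set obtained by moving any subset of these intervals to the right by at most $L/2$. If $\theta\le\sigma_e$, $\ \sigma_{ue}=\mathrm{Cov}(u_t,e_t)\ne0$ and $m/\mu\to\infty$, then for some $c'>0$,*

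$$
\mathbb P\Big(\mathrm{sign}(\sigma_{ue})\,(\widetilde\beta-\beta)\ge c'\min\{1,\,m/\mu^2\}\Big)\to1 .
$$

Moving an interval in this way changes neither the number of regimes nor their lengths. Part (iii) therefore covers the family that CMRP use for estimation, even when $\pi_0$ and the number of regimes are known. It does not contradict their consistency claim, which concerns a fixed number of regimes.

For a concrete case, let the instrument be relevant for $4L$ dates and irrelevant for the next $L$, repeatedly, with $L\ge2$ and $\theta\le\sigma_e$ fixed. Search over all subsamples with the correct size and number of regimes. Every candidate has overlap at least $3/4$, so each gives a $\sqrt T$-consistent estimator, as does the joint search. Whenever $\sigma_{ue}\neq0$, the first-stage search is inconsistent in the direction of the least squares bias.

Theorem 5.1 does not say that searching always beats the full sample, whose overlap is $\sqrt{\pi_0}$. Under the conditions of part (ii), the joint search multiplies the full-sample asymptotic variance by $\pi_0$.

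### 5.2 Serial Dependence and Unknown Covariance

Now let $y_t=\theta Z_t\mathbf 1\{t\in\mathbf S_0\}a_\beta+\eta'X_t+v_t$, where $Z_t$ is a scalar and $X_t$ has fixed dimension. Both may be random.

**Assumption 5.3.** *For some $\zeta\in(0,1/2]$ and a fixed positive definite matrix $\Omega$:*

*(i) On a suitable probability space, there are i.i.d. $\mathcal N(0,\Omega)$ vectors $v_t^\circ$ such that $\max_{k\le T}\|\sum_{t\le k}(Z_tv_t-v_t^\circ)\|=O_{\mathbb P}(T^{1/2-\zeta})$.*

*(ii) The quantities $\max_{k\le T}|\sum_{t\le k}(Z_t^2-1)|$, $\ \max_{k\le T}\|\sum_{t\le k}Z_tX_t\|$ and $\|X'v\|$ are $O_{\mathbb P}(T^{1/2})$, and $\|(X'X)^{-1}\|=O_{\mathbb P}(T^{-1})$.*

*(iii) There is an estimator $\widehat\Omega$ with $\widehat\Omega-\Omega=O_{\mathbb P}(T^{-\zeta})$.*

Condition (i) is a strong invariance principle; see Karmakar and Wu (2020) for primitive conditions. It requires a stable long-run covariance, as does Assumption 6.5 of CMRP. Condition (ii) requires the instrument to have unit second moment and to be orthogonal to the covariates in population.

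Define

$$
\widehat\Gamma(\mathbf S)=|\mathbf S|^{-1/2}\sum_{t\in\mathbf S}Z_t(M_Xy)_t\in\mathbb R^2 .
$$

Compute $J$, $\widehat\beta$, $h$, $d$, $\widehat\kappa_\omega$ and $CS$ with $\widehat\Gamma(\mathbf S)$ in place of $y's$ and $\widehat\Omega$ in place of $\Sigma$. Let $\mu^2=\theta^2\pi_0T\,a_\beta'\Omega^{-1}a_\beta$.

**Theorem 5.2.** *Let Assumptions 5.2–5.3 hold, with $\beta$, $\omega$, $\pi_0>0$ and $\pi_L>0$ fixed and $\theta>0$. Suppose that $|\mathbf S_0|=\pi_0T$, that every $\mathbf S\in\mathcal S$ has $|\mathbf S|\ge\pi_LT$, and that all these sets are nonrandom unions of at most $m$ intervals. If $\mu\to\infty$ and $m\mu^2=o(T^\zeta)$, then*

$$
\widehat\beta-\beta=O_{\mathbb P}(1/\mu)\qquad\text{and}\qquad\liminf\mathbb P(\beta\in CS)\ge1-\alpha .
$$

*If also $\mathbf S_0\in\mathcal S$ and $m=o(\mu^2)$, then*

$$
\theta\sqrt{\pi_0T}\,(\widehat\beta-\beta)\Rightarrow\mathcal N\big(0,(1,-\beta)\Omega(1,-\beta)'\big).
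$$

The rate condition allows $m/\mu^2\to\infty$. It requires the concentration parameter to be small relative to $T$, so it excludes a fixed $\theta$.

## 6 Conclusions

In the Gaussian IV model with known covariance, a search over subsamples can be worse than all of its candidates if it ranks them by the first stage. It cannot be if it ranks them by the joint statistic. The decline of the profile criterion measures the identification strength that remains, and it yields a simple correction to the Anderson–Rubin set.

Our results have three limitations. When the selected instrument is inconsistent, we bound the tails of $\widehat\beta$ but do not prove asymptotic normality, so $CS$ may be conservative. We assume a constant effect; with heterogeneous effects, selecting on the outcome also changes the estimand. We also assume an error covariance that is stable over time, which is doubtful in heteroskedasticity-based designs such as the application in CMRP.

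## Appendix: Mathematical Proofs

### A.1 Preliminaries

We use the following published results.

**(F1)** [Anderson (1955)] Let $\mathsf G$ be the standard Gaussian measure on a Euclidean space, and let $\mathcal K$ be convex and symmetric about the origin. For every vector $\ell$, the map $x\mapsto\mathsf G(\mathcal K+x\ell)$ is even, and it is nonincreasing on $[0,\infty)$.

**(F2)** [Craig (1991)] For $z\ge0$, $\ 2[1-\Phi(z)]=\frac2\pi\int_0^{\pi/2}\exp\{-z^2/(2\sin^2\psi)\}\,\mathrm d\psi$.

**(F3)** [Boucheron, Lugosi and Massart (2013), Theorem 5.5] If $f$ is 1-Lipschitz and $w$ is standard normal, then $\mathbb E\exp\{\lambda[f(w)-\mathbb Ef(w)]\}\le e^{\lambda^2/2}$ for all real $\lambda$.

**(F4)** [Vershynin (2018), Theorems 8.1.3 and 8.3.18 combined] Suppose a family of subsets of $\{1,\dots,T\}$ has VC dimension at most $V\ge1$, and the $w_t$ are i.i.d. standard normal. Then $\mathbb E\max_{\mathbf S}|\sum_{t\in\mathbf S}w_t|\le C\sqrt{VT}$ for an absolute constant $C$.

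*Canonical form.* Let $\iota_1,\iota_2$ be the standard basis of $\mathbb R^2$, and let $n_\psi=(\cos\psi,\sin\psi)'$. Choose an orthogonal matrix $O$ whose first column is a positive multiple of $\Sigma^{-1/2}a_\beta$, and put

$$
U=(y-X\eta)\Sigma^{-1/2}O=\mu s_0\iota_1'+W .
$$

The $T\times2$ matrix $W$ has i.i.d. standard normal entries. Since $s'X=0$, we have $J(s)=\|U's\|^2$.

Let $\Delta\in(-\pi/2,\pi/2]$ be the angle from $\iota_1$ to the line spanned by $U'\widehat s$. Then $|\Delta|=d(\widehat\beta,\beta)$. Changing the sign of the second column of $U$ preserves both its law and $J$, so $\Delta$ is symmetric about zero. Indexed by direction, the profile is $h(\psi)=\max_s|s'Un_\psi|$.

The function $V(U)=\max_{s,\psi}s'Un_\psi$ is convex, so it is differentiable almost everywhere. Every maximizing matrix $sn_\psi'$ is a subgradient of $V$. Hence $\widehat s$ is almost surely unique up to sign.

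We write $\mathbb P_\nu$ for the law of $U$ when $\mu$ is replaced by $\nu$, with $s_0$ and $\mathcal C$ held fixed.

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Let $\mathcal C$ be finite with no two elements collinear, and let $r\in[0,1]$. There is a function $p_r:\mathbb R^2\to[0,\infty)$, even in its second argument, such that for every $\nu\ge0$ and every Borel set $E\subseteq(-\pi/2,\pi/2]$,*

$$
\mathbb P_\nu(\Delta\in E,\ R\ge r)=\int_Ep_r(\nu\cos\psi,\nu\sin\psi)\,\mathrm d\psi.\tag{A.1}
$$

*As functions of $x_2\ge0$, $\ e^{r^2x_2^2/2}p_r(x_1,x_2)$ is nonincreasing and $e^{x_2^2/2}p_r(x_1,x_2)$ is nondecreasing. If $\mathcal C=\{s\}$ and $r=r(s)$, the first of these functions is constant in $x_2$.*

*Proof.* Fix $s\in\mathcal C$ and write

$$
U=An_\psi'+Bn_{\psi+\pi/2}',\qquad \psi\in(-\pi/2,\pi/2],\quad A\in\mathbb R^T,\quad B\in s^\perp .
$$

This expresses $U's=(s'A)n_\psi$ in polar coordinates with a signed radius, and it rotates the component $(I-ss')U$. It is therefore a bijection up to null sets, with $\mathrm dU=|s'A|\,\mathrm d\psi\,\mathrm dA\,\mathrm dB$.

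For any candidate $\bar s$ we have $J(\bar s)=(\bar s'A)^2+(\bar s'B)^2$. Thus $s$ maximizes $J$ if and only if $B$ belongs to

$$
\mathcal K_s(A)=\big\{B\in s^\perp:\ (\bar s'A)^2+(\bar s'B)^2\le(s'A)^2\ \text{ for all }\bar s\in\mathcal C\big\}.
$$

In that case $\Delta=\psi$. The set $\mathcal K_s(A)$ is convex and symmetric, possibly empty, and it does not depend on $\psi$.

Put $(x_1,x_2)=(\nu\cos\psi,\nu\sin\psi)$ and $\ell_s=s_0-r(s)s$. Then $\ell_s\in s^\perp$ and $\|\ell_s\|^2=1-r(s)^2$. Since $\nu\iota_1=x_1n_\psi-x_2n_{\psi+\pi/2}$,

$$
\|U-\nu s_0\iota_1'\|^2=\|A-x_1s_0\|^2+x_2^2r(s)^2+\|B+x_2\ell_s\|^2,
$$

where the norm on the left is the Frobenius norm.

Let $\phi_k$ be the standard normal density on $\mathbb R^k$, and let $\mathsf G_s$ be the standard Gaussian measure on $s^\perp$. Integrating over $A$ and $B$ and summing over $s$ gives (A.1) with

$$
p_r(x_1,x_2)=\sum_{s:\,r(s)\ge r}\phi_1\big(x_2r(s)\big)\int|s'A|\,\phi_T(A-x_1s_0)\,\mathsf G_s\big(\mathcal K_s(A)+x_2\ell_s\big)\,\mathrm dA .
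$$

Evenness and the first monotonicity claim follow from (F1) and $r(s)\ge r$. For the second claim, the symmetry of $\mathcal K_s(A)$ gives

$$
e^{x_2^2\|\ell_s\|^2/2}\,\mathsf G_s\big(\mathcal K_s(A)+x_2\ell_s\big)=\int_{\mathcal K_s(A)}\cosh(x_2\ell_s'B)\,\mathsf G_s(\mathrm dB).
$$

The right side is nondecreasing in $x_2\ge0$, and $\|\ell_s\|^2+r(s)^2=1$. Finally, if $\mathcal C=\{s\}$, then $\mathcal K_s(A)=s^\perp$, which has measure one after any shift within $s^\perp$. $\square$

*Proof of Theorem 3.1.* The second inequality in (ii) follows from (F2). If $\mu=0$, then $\Delta$ is uniform by rotation invariance. All claims then hold because $\Psi(0,\delta)=1-2\delta/\pi$.

Let $\mu>0$, and suppose first that $\mathcal C$ is as in Lemma A.1. Put $x_0=\mu\cos\delta$. By (A.1), evenness and the substitution $x=\nu\cos\psi$,

$$
I:=\mathbb P_\mu(|\Delta|>\delta,\ R\ge r)=2\int_0^{x_0}\frac{p_r\big(x,\sqrt{\mu^2-x^2}\big)}{\sqrt{\mu^2-x^2}}\,\mathrm dx,\tag{A.2}
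$$

and, for every $q>0$,

$$
\mathbb P_{\sqrt q}(R\ge r)=2\int_0^{\sqrt q}\frac{p_r\big(x,\sqrt{q-x^2}\big)}{\sqrt{q-x^2}}\,\mathrm dx.\tag{A.3}
$$

For $q_1<q_2<q_3$ we have the elementary integral

$$
\int_{q_1}^{q_2}\frac{\mathrm dq}{\pi(q_3-q)\sqrt{(q_2-q)(q-q_1)}}=\frac1{\sqrt{(q_3-q_1)(q_3-q_2)}} .
$$

Taking $(q_1,q_2,q_3)=(x^2,x_0^2,\mu^2)$ gives, for $0\le x<x_0$,

$$
\frac1{\sqrt{\mu^2-x^2}}=\int_{x^2}^{x_0^2}\frac{k(q)}{\sqrt{q-x^2}}\,\mathrm dq,\qquad
k(q)=\frac{\mu\sin\delta}{\pi(\mu^2-q)\sqrt{x_0^2-q}}>0 .
$$

Insert this in (A.2) and apply Tonelli's theorem:

$$
I=\int_0^{x_0^2}k(q)\left[2\int_0^{\sqrt q}\frac{p_r\big(x,\sqrt{\mu^2-x^2}\big)}{\sqrt{q-x^2}}\,\mathrm dx\right]\mathrm dq .
$$

For $x^2<q<\mu^2$, Lemma A.1 gives

$$
e^{-(\mu^2-q)/2}\,p_r\big(x,\sqrt{q-x^2}\big)\le p_r\big(x,\sqrt{\mu^2-x^2}\big)\le e^{-r^2(\mu^2-q)/2}\,p_r\big(x,\sqrt{q-x^2}\big).
$$

Combining these bounds with (A.3),

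$$
\int_0^{x_0^2}k(q)\,e^{-(\mu^2-q)/2}\,\mathbb P_{\sqrt q}(R\ge r)\,\mathrm dq\ \le\ I\ \le\ \int_0^{x_0^2}k(q)\,e^{-r^2(\mu^2-q)/2}\,\mathbb P_{\sqrt q}(R\ge r)\,\mathrm dq.\tag{A.4}
$$

Now substitute $\mu^2-q=\mu^2\sin^2\delta/\sin^2\psi$. This maps $q\in(0,x_0^2)$ onto $\psi\in(\delta,\pi/2)$, and $k(q)\,\mathrm dq=(2/\pi)\,\mathrm d\psi$. Bounding the probability on the right of (A.4) by one proves (ii). Taking $r=0$ on the left proves (iii). If $\mathcal C=\{s\}$ and $r=r(s)$, the upper bound in (A.4) is an equality and the probability in it equals one. This proves (i).

For a general compact $\mathcal C$, take increasing finite subsets $\mathcal C_j$ whose union is dense, and discard collinear duplicates. Let $\Delta_j$ and $R_j$ refer to the search over $\mathcal C_j$. Since $\widehat s$ is unique up to sign and $U'\widehat s\ne0$, we have $(|\Delta_j|,R_j)\to(|\Delta|,R)$ almost surely. By Fatou's lemma, for small $\epsilon>0$,

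$$
\mathbb P(|\Delta|>\delta,\ R\ge r)\le\liminf_j\mathbb P\big(|\Delta_j|>\delta,\ R_j\ge(r-\epsilon)_+\big)\le\Psi\big(\mu(r-\epsilon)_+,\delta\big)
$$

and

$$
\mathbb P(|\Delta|>\delta)\ge\limsup_j\mathbb P(|\Delta_j|>\delta+\epsilon)\ge\Psi(\mu,\delta+\epsilon).
$$

Letting $\epsilon\to0$ gives (ii) and (iii). Display (3.1) follows by taking $r=\min_{s\in\mathcal C}r(s)$ and applying (i) to each candidate and to $s_0$. $\square$

### A.3 Proofs of Theorem 4.1 and Corollary 4.1

For real $\nu$, let $H_\nu(\psi)=\max_{s\in\mathcal C}\{\nu r(s)+s'Wn_\psi\}$. This is nondecreasing in $\nu$, and its mean is $g(\nu)$.

The next lemma uses the rotation argument of Maurey and Pisier [Pisier (1986)]. The independence behind it also underlies the tests of Kleibergen (2002), Moreira (2003) and CMRP.

**Lemma A.2.** *For every $\nu$ and every $\lambda>0$, $\ \mathbb P\big(\sup_\psi|H_\nu(\psi)-g(\nu)|>\lambda\big)\le\varepsilon(\lambda)/2$.*

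*Proof.* Write $H_\nu(\psi)=f(Wn_\psi)$, where $f$ is convex and 1-Lipschitz. The path $H_\nu$ is Lipschitz and $2\pi$-periodic.

For fixed $\psi$, the vectors $Wn_\psi$ and $Wn_{\psi+\pi/2}$ are independent and standard normal. Almost surely $f$ is differentiable at $Wn_\psi$, and its gradient there is an element of $\mathcal C$. Hence

$$
H_\nu'(\psi)=\nabla f(Wn_\psi)'\,Wn_{\psi+\pi/2}
$$

is standard normal and independent of $H_\nu(\psi)$.

Let $\Lambda(\psi)=\exp\{\pm\lambda[H_\nu(\psi)-g(\nu)]\}$, with either sign. By (F3), $\mathbb E\Lambda(\psi)\le e^{\lambda^2/2}$. By independence, $\mathbb E|\Lambda'(\psi)|\le\lambda\sqrt{2/\pi}\,e^{\lambda^2/2}$. Periodicity implies

$$
\sup_\psi\Lambda(\psi)\le\frac1{2\pi}\int_0^{2\pi}\Lambda(\psi)\,\mathrm d\psi+\frac12\int_0^{2\pi}|\Lambda'(\psi)|\,\mathrm d\psi .
$$

Therefore $\mathbb E\sup_\psi\Lambda(\psi)\le(1+\sqrt{2\pi}\,\lambda)e^{\lambda^2/2}$. Apply Markov's inequality at the level $e^{\lambda^2}$ and add the bounds for the two signs. $\square$

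*Proof of Theorem 4.1.* Let $\mathcal E$ be the event that $\sup_\psi|H_\nu(\psi)-g(\nu)|\le\lambda$ for both $\nu=\mu$ and $\nu=\mu\cos\omega$. By Lemma A.2, $\mathbb P(\mathcal E)\ge1-\varepsilon(\lambda)$.

We have $h(\psi)=\max\{H_{\mu\cos\psi}(\psi),\,H_{-\mu\cos\psi}(\psi+\pi)\}$. Since $H_\nu$ is nondecreasing in $\nu$,

$$
\min_{\psi'}H_{\mu|\cos\psi|}(\psi')\le h(\psi)\le\max_{\psi'}H_{\mu|\cos\psi|}(\psi').
$$

On $\mathcal E$ it follows that $|\max h-g(\mu)|\le\lambda$, and also that

$$
\begin{aligned}
h(\psi)&\ge g(\mu\cos\omega)-\lambda\quad\text{if }|\cos\psi|\ge\cos\omega,\\
h(\psi)&\le g(\mu\cos\omega)+\lambda\quad\text{if }|\cos\psi|\le\cos\omega .
\end{aligned}
$$

All points of $[-\omega,\omega]$ are of the first kind. Every closed interval of length $2\omega$ contains a point of the second kind. Hence the max–min in the definition of $\widehat\kappa_\omega$ lies within $\lambda$ of $g(\mu\cos\omega)$, and $|\widehat\kappa_\omega-\kappa_\omega|\le\tau$.

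Next, choose $\psi$ such that $U'\widehat s=(\max h)\,n_\psi$. On $\mathcal E$,

$$
g(\mu)-\lambda\le\max h=\mu R\cos\psi+\widehat s\,'Wn_\psi\le\mu R(1-\cos\omega)+H_{\mu\cos\omega}(\psi).
$$

The last term is at most $g(\mu\cos\omega)+\lambda$. Thus $\mu R\ge\kappa_\omega-\tau$, which proves (i).

For (ii), put $\nu=\kappa_\omega-\tau$, a nonrandom number smaller than $\mu$. On $\mathcal E$ we have $\widehat\kappa_\omega-2\tau\le\nu\le\mu R$. If $\nu\le z$, the event in (ii) cannot occur on $\mathcal E$. If $\nu>z$, then on $\mathcal E$ that event implies $R\ge\nu/\mu$ and $\sin|\Delta|>z/\nu$. Apply Theorem 3.1(ii) with $r=\nu/\mu$ and $\sin\delta=z/\nu$. $\square$

*Proof of Corollary 4.1.* (i) Let $\lambda\to\infty$ slowly enough that $\tau=o(\kappa_\omega)$. By Theorem 4.1(i), both $\widehat\kappa_\omega/\kappa_\omega$ and $(\widehat\kappa_\omega-2\tau)/\kappa_\omega$ converge in probability to one. The remaining claims follow from Theorem 4.1(ii) and the continuity of $\Phi$.

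(ii) Since $s_0\in\mathcal C$, we have $g(\mu)\ge\mu$. Hence $\kappa/\mu\to1$ and $\kappa_\omega/\mu\to1$. By Theorem 4.1(i), $R\overset{\mathbb P}{\to}1$ and $\widehat\kappa_\omega/\mu\overset{\mathbb P}{\to}1$. For every $r<1$ and $z>0$, Theorem 3.1 and (F2) give

$$
2[1-\Phi(z)]\le\liminf\mathbb P(\mu\sin|\Delta|>z)\le\limsup\mathbb P(\mu\sin|\Delta|>z)\le2[1-\Phi(rz)].
$$

Since $\Delta$ is symmetric, $\mu\sin\Delta\Rightarrow\mathcal N(0,1)$. Near $\beta$, the signed angle is a continuous and strictly monotone function of $b$. The claims now follow from (2.2). $\square$

### A.4 Proof of Theorem 5.1

Multiplying the $t$th observation by $Z_t$, we may assume that $Z_t=1$ for all $t$.

(i) Suppose $\pi_L+\pi_0>1$. A set of size $pT$ has overlap at least $(p+\pi_0-1)/\sqrt{p\pi_0}$, and this bound increases in $p$. Thus every overlap is at least $r_*$, and $g(\mu)\ge\mu r_*+g(0)$.

Suppose instead that $\mathcal S$ is closed under cyclic shifts. Let $\mathbf S_w$ be the almost surely unique maximizer of $|\mathbf S|^{-1/2}\sum_{t\in\mathbf S}w_t$. Its law is invariant under cyclic shifts, so for every $t$,

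$$
\mathbb E\big[\mathbf 1\{t\in\mathbf S_w\}\,|\mathbf S_w|^{-1/2}\big]=T^{-1}\,\mathbb E|\mathbf S_w|^{1/2}\ge(\pi_L/T)^{1/2}.
$$

Summing over $t\in\mathbf S_0$ and dividing by $|\mathbf S_0|^{1/2}$ shows that the expected overlap of $\mathbf S_w$ is at least $\sqrt{\pi_L\pi_0}$. Evaluating the objective in $g(\mu)$ at $\mathbf S_w$ gives $g(\mu)\ge\mu\sqrt{\pi_L\pi_0}+g(0)$. In both cases Corollary 4.1(i) applies.

(ii) Unions of at most $m$ intervals have VC dimension at most $2m$. By (F4), $g(0)\le C\sqrt{2m/\pi_L}=o(\mu)$, so Corollary 4.1(ii) applies.

(iii) Put $w=e/\sigma_e$, $\ \vartheta=\theta/\sigma_e\le1$ and $\mu_e=\vartheta\sqrt{\pi_0T}$. Then $D/\sigma_e=\mu_es_0+w$, and $\mu_e/\mu$ is a positive constant. Let

$$
l=\big\lfloor\min\{\vartheta^{-2},\,L/2\}\big\rfloor\ge1 .
$$

Moving the $j$th interval of $\mathbf S_0$ to the right by $l$ dates changes $\sum_{t\in\mathbf S_0}D_t/\sigma_e$ by an amount $G_j\sim\mathcal N(-\vartheta l,2l)$. The $G_j$ involve disjoint sets of dates, so they are independent. Since $\vartheta\sqrt l\le1$,

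$$
\mathbb P(G_j\ge\sqrt l)\ge p_0:=1-\Phi(\sqrt2).
$$

As $m\to\infty$, at least $p_0m/2$ of the intervals satisfy $G_j\ge\sqrt l$ with probability tending to one. Moving exactly these intervals gives a member of $\mathcal S$ of size $\pi_0T$. Hence $F^*=F(\widetilde s)$ satisfies

$$
\sqrt{F^*}\ge\mu_e+s_0'w+\tfrac12p_0m\sqrt{l/(\pi_0T)} .
$$

Let $N=\min\{m/\mu_e,\sqrt m\}$, which diverges. We have $l/(\pi_0T)\ge\frac12\min\{\mu_e^{-2},\,c_0/(2m)\}$. So there is a constant $c_1>0$ such that $\sqrt{F^*}\ge\mu_e+c_1N$ with probability tending to one.

Write $u=(\sigma_{ue}/\sigma_e)w+u^\perp$, where $u^\perp$ has i.i.d. normal entries and is independent of $D$. Since $\widetilde s$ is a function of $D$, we have $\widetilde s\,'u^\perp=O_{\mathbb P}(1)$. Moreover,

$$
\frac{\widetilde s\,'w}{\widetilde s\,'D/\sigma_e}=1-\frac{\mu_e\,r(\widetilde s)}{\widetilde s\,'D/\sigma_e}\ge1-\frac{\mu_e}{\sqrt{F^*}} .
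$$

Now use $\widetilde\beta-\beta=\widetilde s\,'u/\widetilde s\,'D$. For some $c_2>0$, with probability tending to one,

$$
\mathrm{sign}(\sigma_{ue})(\widetilde\beta-\beta)\ge\frac{|\sigma_{ue}|}{\sigma_e^2}\cdot\frac{\sqrt{F^*}-\mu_e-O_{\mathbb P}(1)}{\sqrt{F^*}}\ge\frac{c_2N}{\mu_e+N}\ge\frac{c_2}2\min\Big\{1,\frac m{\mu_e^2}\Big\}.
$$

Since $\mu_e\le\mu$, this proves the claim. $\square$

### A.5 Proof of Theorem 5.2

A small perturbation of the criterion may change the selected subsample. The next lemma shows that it does not change the estimate to first order.

**Lemma A.3.** *Consider a sequence of canonical models with finite $\mathcal C$, $\mu\to\infty$, and $\kappa\ge c\mu$ for some $c>0$. Let $\check s$ be any random candidate such that $\varrho:=V(U)-\|U'\check s\|=o_{\mathbb P}(1/\mu)$. Let $\check\Delta$ be the angle of the line spanned by $U'\check s$. Then $\mu(\check\Delta-\Delta)\overset{\mathbb P}{\to}0$.*

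*Proof.* Let $\xi(s,U)=r(s)\,U's/\|U's\|$. This is the gradient at $x=0$ of the convex function $x\mapsto\|(U+s_0x')'s\|$ on $\mathbb R^2$. Put $\widehat\xi=\xi(\widehat s,U)$ and $\check\xi=\xi(\check s,U)$.

Fix $j\in\{1,2\}$ and $\epsilon>0$. Let $U^\pm=U\pm\epsilon s_0\iota_j'$, let $s^\pm$ be the winner of the search applied to $U^\pm$, and put $\xi^\pm=\xi(s^\pm,U^\pm)$. By convexity,

$$
V(U^+)\ge V(U)-\varrho+\epsilon\check\xi_j\qquad\text{and}\qquad V(U)\ge V(U^+)-\epsilon\xi_j^+ .
$$

Add these two inequalities. Repeating the argument with $U^-$, and then with $\widehat s$ in place of $\check s$, gives

$$
\xi_j^--\varrho/\epsilon\le\check\xi_j\le\xi_j^++\varrho/\epsilon,\qquad \xi_j^-\le\widehat\xi_j\le\xi_j^+ .
$$

For any $k>0$ it follows that

$$
\big|\arctan(k\check\xi_j)-\arctan(k\widehat\xi_j)\big|\le k\varrho/\epsilon+\big[\arctan(k\xi_j^+)-\arctan(k\xi_j^-)\big].
$$

The bracket is nonnegative. Its two terms are the same bounded function evaluated at $U^+$ and at $U^-$. The laws of these matrices are at total variation distance $2\Phi(\epsilon)-1\le\epsilon$, so the bracket has mean at most $\pi\epsilon$.

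Take $k=1$ when $j=1$ and $k=\mu$ when $j=2$. Since $\mu\varrho\overset{\mathbb P}{\to}0$ and $\epsilon$ is arbitrary, the left side is $o_{\mathbb P}(1)$ in both cases.

By Corollary 4.1(i), $\mu|\widehat\xi_2|=\mu R\sin|\Delta|=O_{\mathbb P}(1)$. By Theorem 4.1(i), $|\widehat\xi_1|=R\cos\Delta\ge c/2$ with probability tending to one. We may therefore invert the arctangent and obtain

$$
\check\xi_1-\widehat\xi_1=o_{\mathbb P}(1),\qquad \mu(\check\xi_2-\widehat\xi_2)=o_{\mathbb P}(1).
$$

Since $\tan\Delta=\widehat\xi_2/\widehat\xi_1$ and $\tan\check\Delta=\check\xi_2/\check\xi_1$, the result follows. $\square$

*Proof of Theorem 5.2.* Define

$$
y_t^\circ=\theta\mathbf 1\{t\in\mathbf S_0\}a_\beta+v_t^\circ,\qquad \Gamma^\circ(\mathbf S)=|\mathbf S|^{-1/2}\sum_{t\in\mathbf S}y_t^\circ .
$$

These data satisfy Assumptions 2.1, 5.1 and 5.2 with $\Sigma=\Omega$. We mark statistics computed from them with a superscript $\circ$.

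The difference $|\mathbf S|^{1/2}[\widehat\Gamma(\mathbf S)-\Gamma^\circ(\mathbf S)]$ equals

$$
\theta a_\beta\sum_{t\in\mathbf S\cap\mathbf S_0}(Z_t^2-1)+\sum_{t\in\mathbf S}(Z_tv_t-v_t^\circ)-\Big[\theta a_\beta\sum_{t\in\mathbf S_0}Z_tX_t'+v'X\Big](X'X)^{-1}\sum_{t\in\mathbf S}X_tZ_t .
$$

Each sum runs over at most $2m$ intervals. Also $\theta=O(\mu T^{-1/2})$ and $m\mu=o(T^{1/2})$. By Assumption 5.3, the three terms are $O_{\mathbb P}(m\mu)$, $O_{\mathbb P}(mT^{1/2-\zeta})$ and $O_{\mathbb P}(m)$, uniformly in $\mathbf S$.

By Lemma A.2 and (F4), $\max_{\mathbf S}\|\Gamma^\circ(\mathbf S)\|=O_{\mathbb P}(\mu+\sqrt m)$. Combining these bounds with Assumption 5.3(iii),

$$
\max_{\mathbf S\in\mathcal S}\big\|\widehat\Omega^{-1/2}\widehat\Gamma(\mathbf S)-\Omega^{-1/2}\Gamma^\circ(\mathbf S)\big\|=O_{\mathbb P}(m\mu T^{-\zeta})=o_{\mathbb P}(1/\mu).\tag{A.5}
$$

Thus the feasible winner $\widehat{\mathbf S}$ maximizes $\|\Omega^{-1/2}\Gamma^\circ(\mathbf S)\|$ up to an error of $o_{\mathbb P}(1/\mu)$. By Theorem 5.1(i), Lemma A.3 applies to the Gaussian data with $\check s$ the candidate associated with $\widehat{\mathbf S}$.

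Two further angles are $o_{\mathbb P}(1/\mu)$. One is the angle between $\widehat\Omega^{-1/2}\widehat\Gamma(\widehat{\mathbf S})$ and $\Omega^{-1/2}\Gamma^\circ(\widehat{\mathbf S})$, by (A.5) and because the norm of the latter vector diverges. The other is the angle between $\widehat\Omega^{-1/2}a_\beta$ and $\Omega^{-1/2}a_\beta$, by Assumption 5.3(iii). Hence the feasible signed angular error equals $\Delta^\circ+o_{\mathbb P}(1/\mu)$.

By (A.5), the two profiles, indexed by direction, differ by $o_{\mathbb P}(1)$ uniformly. Therefore $\widehat\kappa_\omega=\widehat\kappa_\omega^\circ+o_{\mathbb P}(1)=O_{\mathbb P}(\mu)$, and

$$
\widehat\kappa_\omega\sin d(\widehat\beta,\beta)=\widehat\kappa_\omega^\circ\sin|\Delta^\circ|+o_{\mathbb P}(1).
$$

All claims now follow from Theorem 5.1(i)–(ii) applied to the Gaussian data, together with (2.2) and the consistency of $\widehat\Omega$. $\square$
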